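\documentclass[a4paper,10pt]{scrartcl}
\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\quad\text{s.t.}\quad}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ib}{I_{\mathrm{bin}}}
\newcommand{\fc}{f^{\mathrm{con}}}
\newcommand{\fb}{f^{\mathrm{bin}}}
\newcommand{\fh}{\hat f^{\mathrm{con}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bfseries The Price of Dropping Integrality: Sum-of-Squares Bounds for the
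Continuous Reformulation of Cardinality Constrained Optimization Problems}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A cardinality constraint $\|x\|_0\le\kappa$ can be modelled with binary or with continuous
auxiliary variables. For polynomial data and bounded variables we compare the sum-of-squares
lower bounds of the two models. We construct linear problems in $n$ variables, involving an
exponentially small coefficient, for which the binary bound of degree $3$ is exact, while the
continuous bound of degree $(n-3)/2$ is exponentially close to the trivial one. Conversely,
consider a binary certificate of degree $d$ whose cardinality multiplier is certified to be at
most $\Lambda$. If products of the bounds on the auxiliary variables are admitted, it yields a
continuous certificate of any degree $D\ge3d$ with a loss of at most $16\Lambda d^4/D^2$,
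independently of $n$ and $\kappa$. The order $D^{-2}$ is attained up to $D=\kappa-2$, and beyond
a degree of order $(d+\kappa)\log^2(\kappa+1)$ the loss decays geometrically. Finally, the
continuous bounds become exact at a finite degree if CC-LICQ, strict complementarity and a second
order condition hold at all global minima. This fails under CC-MFCQ, even for a strongly convex
quadratic program in four variables.
\end{abstract}

\section{Introduction}

This article is about lower bounds for the optimal value $f^*$ of
\begin{equation}\label{eq:cc}
 \min_{x\in\R^n} f(x)\st g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\kappa ,
\end{equation}
where $\|x\|_0$ is the number of nonzero components of $x$. Subset selection in regression and
sparse portfolio selection are typical instances, see the survey \cite{TBLS}. Already the
feasibility problem is NP-hard \cite{Bie}.

With one auxiliary variable per component, \eqref{eq:cc} becomes
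\begin{equation}\label{eq:ref}
 \min_{x,y} f(x)\st g(x)\le0,\quad h(x)=0,\quad 0\le y\le e,\quad e^Ty\ge n-\kappa,\quad x\circ y=0 .
\end{equation}
We call \eqref{eq:ref} the \emph{continuous reformulation}. If $y\in\{0,1\}^n$ is required in
addition, we speak of the \emph{binary reformulation}. Both have the optimal value $f^*$
\cite{BKS}; see also \cite{FMPSW}. That integrality can be dropped is the starting point of a
local theory, which includes constraint qualifications \cite{CKS} and regularization methods
\cite{BBCS,LS}. Bucher and Schwartz \cite{BS} added second order conditions that take into
account that $y$ need not be unique. For recent methods with stronger stationarity guarantees
see \cite{BM}.

A local theory cannot tell how far a computed point is from global optimality. For polynomial
data the standard source of such information is the sum-of-squares hierarchy \cite{Las}.
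Semidefinite relaxations of cardinality problems are usually derived from binary variables, see
for example \cite{dAs,DCL}. It is therefore natural to ask whether integrality is redundant for
these bounds too, and if not, what it costs to drop it. The general theory does not answer this.
Nie's theorem on finite convergence \cite{Nie} requires isolated minima that satisfy the linear
independence constraint qualification, which cannot be expected for \eqref{eq:ref}. The general
rates of \cite{BaM} are polynomial with an exponent that depends on the problem, and the
quadratic rate of \cite{LaS} concerns the hypercube and has a dimension dependent constant. We
are not aware of an earlier comparison of the two hierarchies.

Let $\fc_D$ and $\fb_D$ be the bounds of degree $D$ for the two reformulations. They are defined
in Section \ref{sec:bounds} and differ only in the use of the equations $y_i^2=y_i$. We assume
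polynomial data and explicit bounds on $x$, and we prove the following.

\begin{enumerate}[label=(\roman*)]
\item \emph{Integrality is not redundant.} There are linear problems with $n=2k+3$ variables and
 objective values in $[-1,1]$ such that
 \[
  \fb_3=f^*=0,\qquad \fc_k\le-1+2^{-k}
 \]
 (Theorem \ref{thm:sep}). Thus a semidefinite program of polynomial size solves the binary
 model, whereas one of exponential size says almost nothing about the continuous model. The data
 contain the coefficient $2^{-8k}$. Essentially the same gap occurs for strongly convex quadratic
 problems with bound constraints only (Corollary \ref{cor:box}).

\item \emph{The loss is controlled by a single multiplier.} Suppose a bound $c$ has a binary
 certificate of degree $d$ in which the multiplier of $e^Ty\ge n-\kappa$ is certified to be at
 most $\Lambda$. Then $\fc_D\ge c-16\Lambda d^4/D^2$ for $D\ge3d$, whatever $n$, $\kappa$ and the
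 other constraints are (Theorem \ref{thm:quad}). For $d=3$ and $\Lambda=1$ the order $D^{-2}$ is
 attained up to $D=\kappa-2$ (Theorem \ref{thm:sep}).

\item \emph{The rate changes near degree $\kappa$.} Beyond a degree of order
 $(d+\kappa)\log^2(\kappa+1)$ the loss in (ii) decays geometrically, again independently of $n$
 (Theorem \ref{thm:geo}). For fixed $d\ge3$ this locates the transition up to a factor of order
 $\log^2\kappa$. It also gives geometric convergence for all convex quadratic problems with
 linear constraints (Corollary \ref{cor:qp}).

\item \emph{Second order conditions remove the loss.} If CC-LICQ, strict complementarity and the
 second order condition of \cite{BS} hold at all global minima, then $\fc_D=f^*$ for some $D$
 (Theorem \ref{thm:exact}). Under CC-MFCQ this is false, and convergence need not be faster than
 geometric (Theorem \ref{thm:never}).
\end{enumerate}

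Section \ref{sec:bounds} introduces the bounds and the results we quote. Section \ref{sec:exact}
treats exactness, Section \ref{sec:compare} the comparison theorems and Section \ref{sec:lower}
the lower bounds on the loss.

We use the following notation. The vector of all ones is $e$, the unit vectors are $e_i$, and
$x\circ y$ is the componentwise product. For an index set $U$ we write $x_U:=\prod_{i\in U}x_i$.
The Chebyshev polynomial of degree $D$ is $T_D$. We abbreviate
\[
 z:=e-y,\qquad b:=e^Ty-(n-\kappa)=\kappa-e^Tz ,
\]
and regard polynomials in $(x,y)$ also as polynomials in $(x,z)$. The feasible set of
\eqref{eq:ref} is denoted by $Z$.

\section{Sum-of-Squares Bounds for the Two Reformulations}\label{sec:bounds}

Throughout, $f$, $g_j$, $h_j$ are polynomials, $1\le\kappa<n$, problem \eqref{eq:cc} is feasible,
and the constraints $g(x)\le0$ contain a lower and an upper bound for every $x_i$.

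Let $I$ be the ideal generated by the products $x_iy_i$, and $\Ib$ the ideal generated by $I$ and
the polynomials $y_i^2-y_i$. Let $\cP_D$ be the cone of finite sums of terms $p^2\pi$ of degree at
most $D$, where $p\in\R[x,y]$ and $\pi$ is a possibly empty product of factors $y_i$ and $z_i$.
Let $\cM_D$ consist of all polynomials
\[
 \sigma_0-\sum_j\sigma_jg_j+\sum_jq_jh_j,\qquad
 \sigma_0\in\cP_D,\quad \sigma_j\in\cP_{D-\deg g_j},\quad \deg(q_jh_j)\le D .
\]
Then $\cP_D\cP_{D'}\subseteq\cP_{D+D'}$ and $\cP_D\cM_{D'}\subseteq\cM_{D+D'}$. Note that $\cM_D$
does not use the constraint $b\ge0$.

\begin{definition}
The \emph{continuous} and the \emph{binary bound of degree $D$} are
\begin{align*}
 \fc_D&:=\sup\{c\mid f-c\in\cM_D+b\,\cP_{D-1}+I\},\\
 \fb_D&:=\sup\{c\mid f-c\in\cM_D+b\,\cP_{D-1}+\Ib\}.
\end{align*}
The bound $\fh_D$ is defined like $\fc_D$, except that $\pi$ may be any product of the polynomials
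$-g_j$, $y_i$, $z_i$ and $b$. A representation of $f-c$ of one of these types is called a
\emph{certificate} for $c$.
\end{definition}

These bounds are values of semidefinite programs, of polynomial size if $D$ is fixed. They
increase with $D$ and satisfy $\fc_D\le\fb_D\le f^*$ and $\fc_D\le\fh_D\le f^*$. Products of the
factors $y_i,z_i$ are squares modulo $\Ib$, so they are available in the binary model anyway. We
admit them in the continuous model to make the comparison fair. Our negative results hold for the
stronger bounds $\fh_D$. Our exactness result needs no products at all and holds for the quadratic
module of the standard hierarchy,
\[
 \cQ:=\Big\{\sigma_0-\sum_j\sigma_jg_j+\sum_i(\sigma_i'y_i+\sigma_i''z_i)+\sigma b+\sum_jq_jh_j\Big\}+I ,
\]
where all $\sigma$'s are sums of squares and the $q_j$ are arbitrary polynomials.

For large $R$ and $w\in\{x_i,y_i\}$ the identity
\begin{equation}\label{eq:ball}
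 2R(R^2-w^2)=(R-w)^2(R+w)+(R+w)^2(R-w)
\end{equation}
shows $R^2-w^2\in\cQ\cap\cM_3$. Hence $\cQ$ is Archimedean, and the matrix Positivstellensatz of
Scherer and Hol applies. We use it in the following form.

\begin{theorem}[\cite{SH}]\label{thm:sh}
If a symmetric polynomial matrix $H(x,y)$ is positive definite on $Z$, then $v^THv\in\cQ$ for
every polynomial vector $v$.
\end{theorem}

The second result we quote is due to Grigoriev. For $r\in\R$ let $G_r$ be the linear functional on
the real functions of $w\in\{0,1\}^N$ given by
\[
 G_r(w_U):=\prod_{j=0}^{|U|-1}\frac{r-j}{N-j}.
\]
Checking monomials shows
\begin{equation}\label{eq:knap}
 G_r\big((e^Tw-r)\,q\big)=0\qquad\text{for all polynomials $q$ of degree less than $N$.}
\end{equation}

\begin{theorem}[\cite{Gri}, see also \cite{LPWY}]\label{thm:gri}
Let $\ell\le N/2$ be a positive integer and $\ell-1<r<N-\ell+1$. Then $G_r(p^2)\ge0$ for all
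polynomials $p$ of degree at most $\ell$.
\end{theorem}

Finally we need three classical facts on a polynomial $p(u)$ of degree at most $D$, see
\cite[Section 1.21]{Sze} and \cite{Riv}.
\begin{itemize}
\item \emph{Markov--Luk\'acs:} If $p\ge0$ on $[0,1]$, then $p$ is a sum of squares multiplied by
 $1$, $u$, $1-u$ or $u(1-u)$, with all terms of degree at most $D$. If $p\ge0$ on $[0,\infty)$,
 the factors $1$ and $u$ suffice.
\item \emph{Markov:} If $|p|\le B$ on an interval of length at least $1$, then $|p'|\le2D^2B$ there.
\item \emph{Chebyshev:} If $|p|\le B$ on $[a,a+l]$, then $|p(a+2l)|\le T_D(3)B\le6^DB$.
\end{itemize}

\section{Exactness under Second Order Conditions}\label{sec:exact}

In this section we turn the local second order condition of \cite{BS} into a certificate of global
optimality. Recall from \cite{CKS} that a feasible point $a$ of \eqref{eq:cc} satisfies
\emph{CC-LICQ} if the vectors
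\[
 \nabla g_j(a)\ \ (j\in I_g(a)),\qquad \nabla h_j(a)\ \ (\text{all }j),\qquad e_i\ \ (i\notin\supp a)
\]
are linearly independent, where $I_g(a):=\{j\mid g_j(a)=0\}$. It satisfies \emph{CC-MFCQ} if no
nontrivial combination of them with nonnegative coefficients for the $\nabla g_j(a)$ vanishes.

At a local minimum $a$ with CC-LICQ there are unique multipliers $\lambda\ge0$, $\mu$, $\gamma$ with
$\supp\lambda\subseteq I_g(a)$, $\gamma\circ a=0$ and
\begin{equation}\label{eq:kkt}
 \nabla L(a)+\gamma=0,\qquad L:=f+\lambda^Tg+\mu^Th .
\end{equation}
Moreover $\gamma=0$ if $\|a\|_0<\kappa$, see \cite[Proposition 2.4]{BS}. \emph{Strict
complementarity} means $\lambda_j>0$ for all $j\in I_g(a)$. In this case the critical cone of
\cite{BS} is
\[
 \mathcal C(a)=\{d\mid \nabla g_j(a)^Td=0\ (j\in I_g(a)),\ \nabla h_j(a)^Td=0\ (\text{all }j),\
 |\supp a\cup\supp d|\le\kappa\},
\]
and the second order condition of \cite[Corollary 3.13]{BS} reads
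\begin{equation}\label{eq:sosc}
 d^T\nabla^2L(a)\,d>0\qquad\text{for all }d\in\mathcal C(a)\setminus\{0\}.
\end{equation}

We use Finsler's lemma in a uniform version. Let $A$ and $B$ be continuous symmetric matrix
functions on a compact set, with $B$ positive semidefinite and $A$ positive definite on $\ker B$ at
every point. Then $A+\rho B$ is positive definite everywhere for large $\rho$. Indeed, the sets on
which it is positive definite are open, grow with $\rho$ and cover the compact set.

\begin{lemma}\label{lem:local}
Let $a$ be a global minimum of \eqref{eq:cc} satisfying CC-LICQ, strict complementarity and
\eqref{eq:sosc}. Then there is $m_a\in\cQ$ such that $F_a:=f-f^*-m_a$ satisfies $F_a(a,y)=0$ and
$\nabla_xF_a(a,y)=0$ for all $y\in\R^n$, and $\nabla^2_{xx}F_a(a,y)$ is positive definite whenever
$(a,y)\in Z$.
\end{lemma}

\begin{proof}
Let $S:=\supp a$. The set $\cQ\cap-\cQ$ is an ideal, because every polynomial is a difference of
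two squares. If $|S|=\kappa$, then $x_S^2\,b\equiv-x_S^2\sum_{i\notin S}z_i$ modulo $I$. Hence
$\pm x_S^2z_i\in\cQ$ for $i\notin S$, and $x_S^2x_i\equiv x_S^2z_ix_i$ lies in $\cQ\cap-\cQ$.

Let $c_1,c_2,\dots$ be the polynomials $h_j$ together with, in the case $|S|=\kappa$, the
polynomials $x_S^2x_i/a_S^2$ for $i\notin S$. The latter vanish at $a$ and have gradient $e_i$
there. By \eqref{eq:kkt}, and since $\gamma=0$ if $|S|<\kappa$, the function
$\ell:=f-f^*+\lambda^Tg+\nu^Tc$ vanishes at $a$ together with its gradient, where $\nu$ collects
the corresponding entries of $\mu$ and $\gamma$. For $\rho>0$ put
\[
 m_a:=-\sum_j\lambda_jg_j(1+\rho g_j)^2-\nu^Tc-\rho\|c\|^2-\rho\sum_{i\notin S}x_i^2y_i^2\ \in\cQ .
\]
Then
\[
 F_a=\ell+\rho\Big(2\sum_j\lambda_jg_j^2+\|c\|^2+\sum_{i\notin S}x_i^2y_i^2\Big)+\rho^2\sum_j\lambda_jg_j^3 .
\]
This gives the first two properties and $\nabla^2_{xx}F_a(a,y)=\nabla^2\ell(a)+\rho B(y)$ with
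$B(y)$ positive semidefinite.

If $(a,y)\in Z$, then at most $\kappa$ entries of $y$ vanish, among them those in $S$. With strict
complementarity this implies $\ker B(y)\subseteq\mathcal C(a)$. On $\mathcal C(a)$ the quadratic
forms of $\nabla^2\ell(a)$ and $\nabla^2L(a)$ agree, since for $|S|=\kappa$ the additional
polynomials $x_S^2x_i$ vanish identically on $a+\mathcal C(a)$. Now \eqref{eq:sosc} and Finsler's
lemma give the claim for large $\rho$.
\end{proof}

If $\|a\|_0<\kappa$, the minima $(a,y)$ of \eqref{eq:ref} fill a polytope of positive dimension.
The following proof is a local-to-global argument in the spirit of \cite{Nie} and of \cite{BSS},
where zero sets of positive dimension are treated.

\begin{theorem}[Exactness]\label{thm:exact}
Let every global minimum of \eqref{eq:cc} satisfy CC-LICQ, strict complementarity and
\eqref{eq:sosc}. Then $f-f^*\in\cQ$. In particular $\fc_D=f^*$ for all sufficiently large $D$.
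\end{theorem}

\begin{proof}
Let $A$ be the set of global minima. If $(x,y)\in Z$ and $x$ is close to $a\in A$, then also
$(a,y)\in Z$. Lemma \ref{lem:local} and Taylor's theorem therefore give $\varepsilon_a>0$ with
\begin{equation}\label{eq:growth}
 F_a(x,y)\ge\varepsilon_a\|x-a\|^2\qquad\text{for all $(x,y)\in Z$ with $x$ near $a$.}
\end{equation}
Since $m_a\ge0$ on $Z$, the compact set $A$ is discrete and hence finite.

For $a\in A$ choose a polynomial $\beta_a(x)$ with $\beta_a(a)=1$ and $\nabla\beta_a(a)=0$ that
vanishes on $A\setminus\{a\}$. After multiplication by a high power of $1-\|x-a\|^2/R$, with $R$
large, we may assume $|\beta_a(x)|<1$ for all feasible $x\ne a$. For $k\ge2$ put
$F:=f-f^*-\sum_a\beta_a^{2k}m_a$. It suffices to show $F\in\cQ$. For each $a\in A$ we have
\[
 F=F_a+(1-\beta_a^{2k})\,m_a-\sum_{a'\ne a}\beta_{a'}^{2k}m_{a'} .
\]
As $m_a(a,\cdot)=0$, the difference $F-F_a$ vanishes to third order at $x=a$ for every $y$. On $Z$
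the middle term is nonnegative, and the last sum is $O(\|x-a\|^4)$ uniformly in $k$. By
\eqref{eq:growth}, $F>0$ at all points of $Z$ with $x$ in a punctured neighbourhood of $A$ that
does not depend on $k$. Outside this neighbourhood $F\to f-f^*$ uniformly as $k\to\infty$. So we can
fix $k$ such that $F>0$ at all $(x,y)\in Z$ with $x\notin A$.

Let $J\subseteq\R[x]$ be the vanishing ideal of $A$. Its power $J^l$ consists of the polynomials
that vanish to order $l$ on $A$. Choose $v_1,\dots,v_n\in J$ with $\nabla v_i(a)=e_i$ for all
$a\in A$, and append generators of $J^2$. The entries of the resulting vector $v$ generate $J$. Put
\[
 H_1:=\diag\Big(\tfrac12\sum_{a\in A}\beta_a(x)\,\nabla^2_{xx}F_a(a,y),\ \mathrm{Id}\Big).
\]
Then $F-v^TH_1v$ lies in $J^3\,\R[x,y]$. Thus it equals $v^TH_2v$ for a symmetric polynomial matrix
$H_2$ that vanishes for $x\in A$. Consequently, for every $\rho$,
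\[
 F=v^THv,\qquad H:=H_1+H_2+\rho\,\big(\|v\|^2\,\mathrm{Id}-vv^T\big).
\]
At points of $Z$ with $x\in A$ the matrix $H_1+H_2$ is positive definite. At the other points of
$Z$ the kernel of the last matrix is spanned by $v\neq0$, and $v^T(H_1+H_2)v=F>0$. By Finsler's
lemma $H$ is positive definite on $Z$ for large $\rho$, and Theorem \ref{thm:sh} yields $F\in\cQ$.
\end{proof}

\section{Comparison with the Binary Reformulation}\label{sec:compare}

We now drop all regularity assumptions and translate binary certificates into continuous ones.

\begin{definition}
A \emph{binary certificate for $c$ of degree $d$ and price $\Lambda\ge0$} is a representation
\begin{equation}\label{eq:cert}
 f-c\equiv m+b\,\sigma\pmod{\Ib},\qquad m\in\cM_d,\quad\sigma\in\cP_{d-1},\quad
 \Lambda-\sigma\in\cM_d+\Ib .
\end{equation}
\end{definition}

Thus $\Lambda$ is a certified upper bound for the multiplier of the cardinality constraint. No
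bound on the other multipliers is required.

Every binary certificate of degree $d$ has a finite price. To see this, consider a term $p^2\pi$
of $\sigma$. Telescoping gives $p^2(1-\pi)\in\cP_{d-1}$. By the Cauchy--Schwarz inequality
$C\sum_w w^2-p^2$ is a sum of squares for large $C$, where $w$ runs over the monomials of $p$.
Finally $R^{2\deg w}-w^2\in\cM_d$ by \eqref{eq:ball} and telescoping.

Our tool is independent randomized rounding. Call a univariate polynomial $\psi$ \emph{admissible}
if $0\le\psi\le1$ on $[0,1]$ and $\psi(1)=1$. Write $\psi_i:=\psi(z_i)$ and define
\[
 E_\psi p:=\sum_{s\in\{0,1\}^n}p(x,s)\prod_{i=1}^n\psi_i^{s_i}(1-\psi_i)^{1-s_i}
 =\tilde p(x,\psi_1,\dots,\psi_n)\qquad\text{for }p\in\R[x,z].
\]
Here $\tilde p$ is the polynomial that is multilinear in $z$ and agrees with $p$ for binary $z$.
The map $E_\psi$ is $\R[x]$-linear and $E_\psi1=1$.

\begin{lemma}\label{lem:round}
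Let $\psi$ be admissible of degree at most $K$, where $K\ge1$. Then $E_\psi$ maps $\Ib$ into $I$,
$\cP_d$ into $\cP_{Kd}$ and $\cM_d$ into $\cM_{Kd}$.
\end{lemma}

\begin{proof}
Multiples of $z_i^2-z_i$ are mapped to zero. Multiples of $x_i(1-z_i)$ are mapped to multiples of
$x_i(1-\psi_i)$, which lie in $I$ because $\psi(1)=1$.

By the Markov--Luk\'acs theorem $\psi_i$ and $1-\psi_i$ belong to $\cP_K$. Consider a term $p^2\pi$.
On binary points $\pi$ is zero or the indicator of prescribed values for at most $\deg\pi$
coordinates. In the second case $E_\psi(p^2\pi)$ is the product of the corresponding factors
$\psi_i$ or $1-\psi_i$ and of $E_\psi(q^2)$, where $q$ arises from $p$ by inserting these values.
Expanding $\tilde q(x,s)$ in the orthogonal products $\prod_{i\in U}(s_i-\psi_i)$ gives Parseval's
identity for a product measure (cf.\ \cite[Chapter 8]{ODo}),
\[
 E_\psi(q^2)=\sum_U\big(\partial_U\tilde q(x,\psi_1,\dots,\psi_n)\big)^2\prod_{i\in U}\psi_i(1-\psi_i),
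\]
where $\partial_U$ differentiates once with respect to each $z_i$, $i\in U$. The polynomial inside
the square has degree at most $K(\deg q-|U|)$, so each summand is in $\cP_{2K\deg q}$. This proves
the claim for $\cP_d$. The claim for $\cM_d$ follows by $\R[x]$-linearity.
\end{proof}

Hence only the term $b\sigma$ in \eqref{eq:cert} needs attention. If $\sigma$ does not depend on
$y$, the choice $\psi(u)=u$ leaves it unchanged and gives $\fc_d\ge c$ without any loss.

\subsection{A Quadratic Rate Independent of the Dimension}

\begin{theorem}[Quadratic rate]\label{thm:quad}
If $c$ has a binary certificate of degree $d$ and price $\Lambda$, then
\[
 \fc_D\ \ge\ c-\frac{16\,\Lambda\,d^4}{D^2}\qquad\text{for all }D\ge3d .
\]
\end{theorem}

\begin{proof}
Let $K:=\lfloor D/d\rfloor-1$, so that $K\ge2$ and $K\ge D/(2d)$. Put
$\delta:=\tan^2(\pi/(2K))\le4/K^2$ and
\[
 \varphi(u):=\frac{\delta\,u}{1+\delta-u}\cdot\frac12\Big(1-T_K\Big(\frac{2u}{1+\delta}-1\Big)\Big).
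\]
The last factor vanishes at $u=1+\delta$, so $\varphi$ is a polynomial of degree $K$. That factor
lies in $[0,1]$ for $u\in[0,1]$, and it equals $1$ at $u=1$ because $2/(1+\delta)-1=\cos(\pi/K)$.
Therefore $\varphi(u)\le u$ on $[0,1]$, and
\[
 \psi^\tau(u):=\varphi(u)\,\big(1+\tau(1-u)\big)
\]
is admissible of degree at most $K+1$ for every $\tau\in[0,1/\delta]$.

Insert $\kappa-e^Ts=b+\sum_i(z_i-s_i)$ into the definition of $E_\varphi(b\sigma)$. Since
$\tilde\sigma$ is affine in each $z_i$, we obtain
\begin{equation}\label{eq:split}
 E_\varphi(b\sigma)=b\,E_\varphi\sigma+\sum_i(z_i-\varphi_i)\,E_\varphi\big(\sigma|_{z_i=0}\big)
 -\sum_i(1-z_i)\,\varphi_i\,\partial_i\tilde\sigma(x,\varphi_1,\dots,\varphi_n).
\end{equation}
By Lemma \ref{lem:round} and $z_i-\varphi_i\in\cP_K$, the first two terms belong to
$b\,\cP_{D-1}+\cP_D$. The last sum equals $\Phi'(0)$, where $\Phi(\tau):=E_{\psi^\tau}\sigma$ is a
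polynomial in $\tau$ of degree at most $d$. For each fixed $\tau\in[0,1/\delta]$, Lemma
\ref{lem:round} shows that $\Phi(\tau)$ and $\Lambda-\Phi(\tau)$ lie in $\cM_D+I$.

Lagrange interpolation at the nodes $\tau_j:=(1-\cos(j\pi/d))/(2\delta)$, $j=0,\dots,d$, gives
weights $\omega_j$ with $p'(0)=\sum_j\omega_j\,p(\tau_j)$ for all $p$ of degree at most $d$. As
$\tau_0=0$ is the smallest node, $\omega_j$ has the sign $(-1)^{j+1}$. The choices $p=1$ and
$p(\tau)=T_d(1-2\delta\tau)$ show $\sum_j\omega_j=0$ and $\sum_j|\omega_j|=2\delta d^2$. Hence
\[
 \delta d^2\Lambda-\Phi'(0)=\sum_{\omega_j>0}\omega_j\big(\Lambda-\Phi(\tau_j)\big)
 +\sum_{\omega_j<0}|\omega_j|\,\Phi(\tau_j)\ \in\ \cM_D+I .
\]
Applying $E_\varphi$ to \eqref{eq:cert} and using \eqref{eq:split}, we conclude
$f-c+\delta d^2\Lambda\in\cM_D+b\,\cP_{D-1}+I$. Finally $\delta\le16d^2/D^2$.
\end{proof}

\subsection{A Geometric Rate for Large Degrees}

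The previous proof did not use that $\kappa$ is an integer. To exploit this we round with
$\psi(u)=u^K$ and certify that more than $\kappa$ ones are very unlikely. Put
\[
 \Theta_K:=\sum_{|U|=\kappa+1}z_U^K,\qquad
 K_0:=1+\lceil\log_2\kappa\rceil\,\lceil2\ln(\kappa+1)\rceil .
\]
Although $\Theta_K$ has $\binom{n}{\kappa+1}$ terms, neither the bound nor the degree in the next
lemma depends on $n$.

\begin{lemma}\label{lem:tail}
For $K\ge K_0$ and $D=2(\kappa+1)K$ we have $\exp(K_0+1-K)-\Theta_K\in\cP_D+b\,\cP_{D-1}$.
\end{lemma}

\begin{proof}
Say that $p\preceq q$ \emph{in degree $l$} if $q-p\in\cP_l+b\,\cP_{l-1}$. Such relations can be
added, chained and multiplied by monomials in $z$. We use three of them.
\begin{enumerate}[label=(\alph*)]
\item A monomial in $z$ of degree $l$ is $\preceq$ each of its divisors, in degree $l$. This
 follows by telescoping.
\item $\sum_{|V|=l}z_V\preceq(e^Tz)^l/l!\preceq\kappa^l/l!$ in degree $l$. The first difference has
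 nonnegative coefficients, and the second is $b$ times a polynomial with nonnegative coefficients.
\item If $|U|=l>\kappa$, then $z_U\preceq(\kappa/l)^l\le\exp(\kappa-l)$ in degree $l$.
\end{enumerate}
For (c) we follow Muirhead's proof of the inequality between the arithmetic and geometric means.
The polynomial $(\sum_{i\in U}z_i/l)^l$ is a convex combination of monomials of degree $l$ averaged
over the permutations of $U$. A monomial other than $z_U$ has an exponent $a\ge2$ and an exponent
$0$. Replacing them by $a-1$ and $1$ lowers the average by an element of $\cP_l$, because
$(z_i-z_j)(z_i^{a-1}-z_j^{a-1})\in\cP_a$. After finitely many steps we reach $z_U$. Hence
$z_U\preceq(\sum_{i\in U}z_i/l)^l\preceq(e^Tz/l)^l\preceq(\kappa/l)^l$.

Let $L:=\lceil2\ln(\kappa+1)\rceil$ and $k\ge1$. Consider sets $U,U'$ of size $\kappa+1$ and put
$V:=U'\setminus U$ and $l:=|V|$. The monomial $z_U^{k+L}z_{U'}^{k+L}$ is divisible by
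$z_U^k\,z_V\,z_{U\cup V}^L$. By (a) and (c),
\[
 z_U^{k+L}z_{U'}^{k+L}\preceq\exp(-(l+1)L)\,z_U^k\,z_V .
\]
For given $U$ and $V$ there are $\binom{\kappa+1}{l}$ sets $U'$. Summing and using (b), we get, in
degree $2(\kappa+1)(k+L)$,
\[
 \Theta_{k+L}^2\preceq\Theta_k\sum_{l=0}^{\kappa+1}\binom{\kappa+1}{l}\kappa^l\exp(-(l+1)L)
 =\exp(-L)\big(1+\kappa\exp(-L)\big)^{\kappa+1}\,\Theta_k\preceq\Theta_k .
\]
The last step holds because $\exp(L)\ge(\kappa+1)^2$, so that the constant is at most
$\exp(1-L)\le1$. In view of $2\beta(\beta-p)=(\beta^2-p^2)+(\beta-p)^2$, a bound
$\Theta_k\preceq\beta^2$ with $\beta>0$ therefore implies $\Theta_{k+L}\preceq\beta$.

By (b) we have $\Theta_1\preceq\exp(\kappa)$. Taking square roots $\lceil\log_2\kappa\rceil$ times
gives $\Theta_{K_0}\preceq\exp(1)$. Finally (c) yields $\Theta_K\preceq\exp(K_0-K)\,\Theta_{K_0}$.
All degrees are at most $2(\kappa+1)K$.
\end{proof}

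\begin{theorem}[Geometric rate]\label{thm:geo}
If $c$ has a binary certificate of degree $d$ and price $\Lambda$, then for all integers $K\ge K_0$
and $D\ge K(d+2\kappa+2)$
\[
 \fc_D\ \ge\ c-(\kappa+1)\,\Lambda\,\exp(K_0+1-K).
\]
\end{theorem}

\begin{proof}
Consider the univariate polynomial
\[
 A(u):=(u-\kappa)\left(\binom u\kappa-1\right)=\kappa-u+(\kappa+1)\binom u{\kappa+1}.
\]
For $u\ge\kappa$ we have $\binom u\kappa\ge1$. For $u\in[j,j+1]$ with an integer $0\le j<\kappa$ we
have $|\binom u\kappa|\le(j+1)!\,(\kappa-1-j)!/\kappa!\le1$. Thus $A\ge0$ on $[0,\infty)$, and
$A(e^Tz)\in\cP_{\kappa+1}$ by the Markov--Luk\'acs theorem.

For binary $z$ we have $\binom{e^Tz}{\kappa+1}=\Theta_1$ and hence $b=A(e^Tz)-(\kappa+1)\Theta_1$.
Inserting this into \eqref{eq:cert} gives, modulo $\Ib$,
\[
 f-c+(\kappa+1)\Lambda\Theta_1\equiv m+A(e^Tz)\,\sigma+(\kappa+1)\,\Theta_1(\Lambda-\sigma)
 \ \in\ \cM_{d+\kappa+1}+\Ib .
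\]
Apply $E_\psi$ with $\psi(u)=u^K$. Since $E_\psi\Theta_1=\Theta_K$, Lemma \ref{lem:round} shows
$f-c+(\kappa+1)\Lambda\Theta_K\in\cM_D+I$. Now add $(\kappa+1)\Lambda$ times the polynomial from
Lemma \ref{lem:tail}.
\end{proof}

For convex quadratic problems a binary certificate is obtained by enumerating the supports. This
argument is standard for problems with few ones, cf.\ \cite{KMN}.

\begin{corollary}\label{cor:qp}
Let $f$ be convex and of degree at most two, and let $g,h$ be affine. Then
$\fb_{2\kappa+10}=f^*$, and there is a constant $C$, depending on the problem, such that for all
sufficiently large $D$
\[
 f^*-\fc_D\le C\exp\big(-D/(4\kappa+12)\big).
\]
\end{corollary}

\begin{proof}
For each $S$ with $|S|\le\kappa$ there is $m_S\in\cM_3\cap\R[x]$ that agrees with $f-f^*$ on the
subspace $\{x\mid\supp x\subseteq S\}$. If this subspace contains a feasible point, this follows
from the KKT conditions of the convex problem on it. Otherwise Farkas' lemma provides an element of
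$\cM_1$ that equals $-1$ on the subspace, and $f-f^*$ is a sum of squares minus the square of an
affine function.

Put $\chi_S:=\sum_{U\supseteq S,\,|U|\le\kappa}(-1)^{|U\setminus S|}z_U$. On binary vectors with at
most $\kappa$ ones this is the indicator of $\supp z=S$. Using $z_i^2\equiv z_i$ and
$x_i\equiv x_iz_i$, write
\[
 f-f^*-\sum_{|S|\le\kappa}\chi_S^2\,m_S\equiv\sum_{|U|\le2\kappa+3}z_U\,q_U\pmod{\Ib},
\]
where $q_U$ has degree at most $3$ and depends only on the $x_i$ with $i\in U$. The left side
vanishes if $z$ is binary with at most $\kappa$ ones and $\supp x\subseteq\supp z$. Induction on
$|U|$ gives $q_U=0$ for $|U|\le\kappa$. For $|U|>\kappa$ use
\[
 4q_U=(q_U+1)^2-(q_U-1)^2,\qquad -(|U|-\kappa)\,z_U\equiv z_U\,b+z_U\sum_{i\notin U}z_i .
\]
This yields a binary certificate for $f^*$ of degree $2\kappa+10$. It has a finite price, so
Theorem \ref{thm:geo} applies.
\end{proof}

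\section{Lower Bounds on the Loss}\label{sec:lower}

In this section we show that both rates really occur and that the loss can be almost the whole
range between $f^*$ and the trivial bound. The use of Markov-type inequalities for such degree
bounds goes back to Stengle \cite{Ste}. We begin with an auxiliary result.

\begin{lemma}\label{lem:markov}
Let $W$ be a univariate polynomial of degree at most $D$, where $D\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $|W|\le B$ on $[a,1]$, where $a,a'\ge0$ and $a+a'\le1/(4D^2)$, then $|W'|\le4D^2B$ on
 $[-a',1]$.
\item Let $\varepsilon>0$, $\theta:=D\sqrt\varepsilon\le1/8$ and $\beta\in\{0,1\}$. If
 $0\le uW(u)\le\varepsilon+\beta u+u^2$ on $[0,1]$, then $0\le W(0)\le\beta+14\theta$. If the upper
 estimate also holds on $[-1,0]$, then $|W(0)-\beta|\le14\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M$ be the maximum of $|W|$ on $[-a',1]$. Markov's inequality gives $|W'|\le2D^2M$ there.
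Hence $M\le B+M/2$, that is, $M\le2B$.

(b) We have $W\ge0$ on $[0,1]$ and $W\le3$ on $[\varepsilon,1]$. With $a':=\theta/D^2$, part (a)
gives $|W(\pm a')-W(0)|\le12\theta$. Since $\varepsilon/a'=\theta$ and $a'\le\theta$, the assumption
at $u=a'$ yields $W(a')\le\beta+2\theta$. At $u=-a'$ it yields $W(-a')\ge\beta-2\theta$.
\end{proof}

\subsection{Separation of the Two Reformulations}

Let $k\ge1$, $N:=2k+1$, $n:=N+2$, $\kappa:=k+2$ and $\alpha\in(0,1]$. With the abbreviations
\[
 \xi:=x_{N+1},\qquad t:=x_{N+2}-2,\qquad \zeta:=x_1+\dots+x_N-k,\qquad \eta:=y_{N+1}
\]
consider the linear problem
\begin{equation}\label{eq:sep}
\begin{aligned}
 \min_x\ -t\st&\alpha t\le\xi,\quad\alpha t\le\zeta,\quad-1\le t\le1,\\
 &-1\le x_i\le1\ \ (i\le N+1),\quad\|x\|_0\le\kappa .
\end{aligned}
\end{equation}
The variable $x_{N+2}$ is never zero. Hence either $\xi=0$, or at most $k$ of $x_1,\dots,x_N$ are
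nonzero and $\zeta\le0$. In both cases $t\le0$. The value $t=0$ is attained with $\xi=0$ and $k$
ones, so $f^*=0$. The constraint $t\le1$ gives the trivial bound $-1$.

The binary model makes this case distinction with the single variable $\eta$. In the continuous
model a small $\eta>0$ releases a fraction of the cardinality budget, and a certificate of low
degree cannot see that such a fraction is useless.

\begin{theorem}[Separation]\label{thm:sep}
For problem \eqref{eq:sep} the following holds.
\begin{enumerate}[label=(\alph*)]
\item The value $f^*=0$ has a binary certificate of degree $3$ and price $1/\alpha$.
\item If $\alpha=2^{-8k}$, then $\fh_k\le-1+2^{-k}$.
\item If $\alpha=1$, then $\fh_D\le-(42D)^{-2}$ for all $1\le D\le k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $b=k+\eta-\sum_{i\le N}z_i+y_{N+2}$. Modulo $I$ this gives
\begin{equation}\label{eq:eta}
 \eta-\zeta\equiv b+\sum_{i\le N}z_i(1-x_i)+y_{N+2}(1+t).
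\end{equation}
Moreover, modulo $\Ib$,
\begin{equation}\label{eq:binsep}
 -\alpha t\equiv\eta\,(\xi-\alpha t)+(1-\eta)(\zeta-\alpha t)+(1-\eta)(\eta-\zeta).
\end{equation}
Inserting \eqref{eq:eta} into the last term gives a certificate of degree $3$ with
$\sigma=(1-\eta)/\alpha$.

\smallskip
For (b) and (c) let $D\le k$ and suppose that $\varepsilon-t\equiv\sum p^2\pi$ modulo $I$, where the
terms have degree at most $D$ and the $\pi$ are arbitrary products of inequality constraints. We
have to bound $\varepsilon$ from below. Since $f^*=0$ and $\varepsilon$ can always be increased, it
suffices to consider $0<\varepsilon\le1$.

Substitute $y_{N+2}=0$ and $x_i=z_i=w_i$ for $i\le N$, with $w\in\{0,1\}^N$. If $\xi\eta=0$, all
elements of $I$ vanish under this substitution. Now apply the functional $G_{k+\eta}$ in the
variables $w$. Since $G_{k+\eta}(w_U)$ has degree $|U|$ in $\eta$, each term becomes a polynomial in
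$(t,\xi,\eta)$ of degree at most $D$. By \eqref{eq:knap}, terms containing the factor
$b=k+\eta-e^Tw$ vanish, and every factor $\zeta-\alpha t$ can be replaced by $\eta-\alpha t$.

The remaining factors that depend on $w$ are $w_i$, $1-w_i$ and $1+w_i$. After expanding the last
kind we obtain products $\pi'$ of factors $w_i$ and $1-w_i$, which satisfy $\pi'=(\pi')^2$ on
$\{0,1\}^N$. Theorem \ref{thm:gri} with $\ell=k$ gives
\[
 G_{k+\eta}(p^2\pi')=G_{k+\eta}\big((p\pi')^2\big)\ge0\qquad\text{for }\eta\in[0,1].
\]
We collect first the terms with a factor $\xi-\alpha t$, and then the other terms with a factor
$\eta-\alpha t$. The result is
\begin{equation}\label{eq:three}
 \varepsilon-t=s_0+(\xi-\alpha t)\,s_1+(\eta-\alpha t)\,s_2\qquad\text{whenever }\xi\eta=0 .
\end{equation}
The three terms are polynomials in $(t,\xi,\eta)$ of degree at most $D$, and
\[
 s_0\ge0\ \text{ on }[-1,1]\times[0,1]^2,\qquad s_1,s_2\ge0\ \text{ on }[-1,0]\times[0,1]^2 .
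\]

(b) Let $D=k$ and fix $t\in[-1,0]$. By \eqref{eq:three} the polynomial
$\xi\mapsto(\xi-\alpha t)\,s_1(t,\xi,0)$ takes values in $[0,2]$ on $[0,1]$. It vanishes at
$\alpha t\in[-\alpha,0]$, and $\alpha\le1/(4k^2)$. By Lemma \ref{lem:markov}(a) its value at $\xi=0$
is at most $8\alpha k^2$. The same holds for the term with $s_2$. Hence
\[
 0\le r(t):=\varepsilon-t-s_0(t,0,0)\le16\alpha k^2\qquad\text{for all }t\in[-1,0].
\]
Chebyshev's inequality gives $|r(1)|\le16\alpha k^26^k\le2^{-k}$. On the other hand
$s_0(1,0,0)\ge0$ implies $r(1)\le\varepsilon-1$. Thus $\varepsilon\ge1-2^{-k}$.

(c) Put $\theta:=D\sqrt\varepsilon$. We may assume $\theta\le1/8$. For $t=\eta=0$, equation
\eqref{eq:three} gives $0\le\xi\,s_1(0,\xi,0)\le\varepsilon$ on $[0,1]$. Hence
$s_1(0,0,0)\le14\theta$ by Lemma \ref{lem:markov}(b), and likewise $s_2(0,0,0)\le14\theta$. For
$\xi=\eta=0$ the polynomial $W(u):=(s_1+s_2)(-u,0,0)$ satisfies $uW(u)\ge0$ on $[0,1]$ and
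$uW(u)\le\varepsilon+u$ on $[-1,1]$. The same lemma gives $W(0)\ge1-14\theta$. Altogether
$\theta\ge1/42$.
\end{proof}

Parts (a) and (c) show that the order $D^{-2}$ in Theorem \ref{thm:quad} is sharp up to
$D=\kappa-2$. In particular, for $d=3$ the degree at which Theorem \ref{thm:geo} takes effect is
optimal up to a factor of order $\log^2\kappa$.

The separation is not caused by a lack of regularity.

\begin{corollary}\label{cor:box}
For every $k\ge2$ there is a problem \eqref{eq:cc} with $n=2k+5$, a strongly convex quadratic
objective, only bound constraints besides $\|x\|_0\le\kappa$, and rational data of size polynomial
in $k$, such that CC-LICQ holds at all feasible points and
\[
 f^*-\fb_3\le2^{-k},\qquad f^*-\fh_k\ge1-2^{1-k}.
\]
\end{corollary}

\begin{proof}
Start from \eqref{eq:sep} with $\alpha=2^{-8k}$. Add two variables $x_{N+2+j}=1+u_j$ with
$0\le u_j\le N+1$, $j=1,2$, and increase $\kappa$ by two. Delete the constraints $\alpha t\le\xi$
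and $\alpha t\le\zeta$, and minimize
\[
 f:=-t+\rho\,r_1^2+\rho\,r_2^2+\|x\|^2/\rho,\qquad r_1:=\xi-\alpha t-u_1,\quad r_2:=\zeta-\alpha t-u_2 .
\]
No bound on a variable $x_i$ is zero, so CC-LICQ holds. Let $C$ be the sum of the squared upper
bounds on the $x_i$. Then $C-\|x\|^2$ is a nonnegative combination of products of at most two bound
constraints. The minimum of \eqref{eq:sep} with $\xi=\zeta=0$ shows $f^*\le C/\rho$.

By \eqref{eq:binsep} we have, modulo $\Ib$,
\[
 f+\frac1{4\alpha^2\rho}\equiv\frac{\eta u_1+(1-\eta)(u_2+\eta-\zeta)}{\alpha}
 +\rho\Big(r_1+\frac{\eta}{2\alpha\rho}\Big)^2+\rho\Big(r_2+\frac{1-\eta}{2\alpha\rho}\Big)^2
 +\frac{\|x\|^2}\rho .
\]
Identity \eqref{eq:eta} remains valid for the new $b$ after adding $y_{N+3}u_1+y_{N+4}u_2$ on the
right. Hence $f^*\ge\fb_3\ge-1/(4\alpha^2\rho)$.

Given a continuous certificate of degree $k$ for $c$, with arbitrary products, add
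$(C-\|x\|^2)/\rho$ and substitute $u_1=\xi-\alpha t$, $u_2=\zeta-\alpha t$ and $y_{N+3}=y_{N+4}=0$.
Every inequality constraint turns into a nonnegative combination of $1$ and the inequality
constraints of the reformulation of \eqref{eq:sep}. We obtain a certificate for $c-C/\rho$ in that
problem, so $c\le-1+2^{-k}+C/\rho$ by Theorem \ref{thm:sep}(b). It remains to choose
$\rho:=2^k\big(C+1/(4\alpha^2)\big)$.
\end{proof}

\begin{remark}\label{rem:cut}
Like all bounds of this kind, $\fh_D$ depends on the description of the problem. If the objective
cut $t\ge0$ is added to \eqref{eq:sep}, then $\fh_3=0$. This follows from \eqref{eq:eta} and
\[
 -\alpha t^2\equiv t\,(\zeta-\alpha t)+t\,(\eta-\zeta)+\eta\,(\xi-\alpha t)/\alpha\pmod I,\qquad
 4\varepsilon(\varepsilon-t)=(t-2\varepsilon)^2-t^2 .
\]
Thus Theorem \ref{thm:sep} separates the lower bounds of the two models. It makes no claim about
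certificates of infeasibility.
\end{remark}

\subsection{Failure of Exactness under CC-MFCQ}

Let $n=4$, $\kappa=3$ and $t:=x_4-2$, and consider
\begin{equation}\label{eq:never}
\begin{aligned}
 \min_x\ -t+t^2+x_1^2+x_2^2+x_3^2\st&t\le x_i,\quad-1\le x_i\le1\quad(i=1,2,3),\\
 &-1\le t\le1,\quad\|x\|_0\le3 .
\end{aligned}
\end{equation}
At a feasible point one of $x_1,x_2,x_3$ vanishes, so $t\le0$. Hence $a=(0,0,0,2)$ is the only
global minimum and $f^*=0$. The gradients of the active inequalities are $e_4-e_i$, so CC-MFCQ
holds at $a$. The objective is strongly convex and the constraints are linear. Thus the second order
condition holds for all multipliers and directions, and $a$ satisfies all assumptions of the local
convergence result \cite[Theorem 4.5(d)]{BS}. By Corollary \ref{cor:qp} we have $\fb_{16}=0$, and
$\fc_D\to0$ at least geometrically.

\begin{theorem}\label{thm:never}
For problem \eqref{eq:never} and every $D\ge1$ we have $\fh_D\le-(56\,D\,6^D)^{-2}$.
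\end{theorem}

\begin{proof}
Suppose that $-\varepsilon<0$ has a certificate of degree $D$ with arbitrary products. Put
$\theta:=D\sqrt\varepsilon$; we may assume $\theta\le1/8$. Set $y_4=0$, and let $x$ and $z$ now denote
the first three components. Let $\Delta:=\{z\in[0,1]^3\mid z_1+z_2+z_3\le2\}$. Assign each term that
contains a factor $x_i-t$ to the smallest such $i$. Then
\[
 \varepsilon-t+t^2+\|x\|^2=s_0+\sum_{i=1}^3(x_i-t)\,s_i\qquad\text{whenever }x\circ(e-z)=0 ,
\]
where the $s_i(t,x,z)$ have degree at most $D$. For $x\in[0,1]^3$ and $z\in\Delta$ we have $s_0\ge0$
if $t\in[-1,1]$, and $s_1,s_2,s_3\ge0$ if $t\in[-1,0]$.

Put $\lambda_i(z):=s_i(0,0,z)$. Lemma \ref{lem:markov}(b), applied along $x=0$, $t=-u$ and along
$x=ue_i$, $t=0$, gives
\[
 \Big|1-\sum_{i=1}^3\lambda_i(z)\Big|\le14\theta\quad(z\in\Delta),\qquad
 |\lambda_i(z)|\le14\theta\quad(z\in\Delta,\ z_i=1).
\]
The points $ue$ and $e_i+u(e-e_i)$ lie in $\Delta$ for $u\in[0,1/2]$ and equal $e$ for $u=1$. By
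Chebyshev's inequality both estimates hold at $z=e$ with the right side $14\theta\,6^D$. Adding the
four resulting inequalities gives $1\le56\,\theta\,6^D$.
\end{proof}

The proof explains the role of CC-LICQ in Theorem \ref{thm:exact}. A certificate has to provide
multipliers that depend polynomially on $y$, and their identities extend to the infeasible point
$y=0$. Under CC-LICQ a single multiplier serves for all $y$ by \cite[Proposition 2.4]{BS}, and this
obstruction disappears.

\section{Conclusion}

We compared the sum-of-squares bounds of the continuous and the binary reformulation for polynomial
problems with bounded variables. Dropping integrality can raise the degree needed for a useful bound
from three to a multiple of $n$. On the other hand, if products of the bounds on $y$ are admitted,
the loss is governed by the multiplier of the cardinality constraint and not by the dimension. For
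binary certificates of fixed degree and price, the worst case loss has the order $D^{-2}$ up to
degree $\kappa-2$ and decays geometrically beyond a degree of order $\kappa\log^2\kappa$. It vanishes
at a finite degree under CC-LICQ, strict complementarity and a second order condition, but not in
general under CC-MFCQ.

Three questions remain open. Theorem \ref{thm:exact} gives no bound on the degree, we do not know
the optimal dependence of the geometric rate on $\kappa$, and we do not know whether the two models
can also be separated with respect to certificates of infeasibility.

\end{document}
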